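# Missing Labels Make Joint Contrastive Training Hard: A Tight $p^{4/3}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint training of supervised and unsupervised contrastive losses has been analyzed as the spectral clustering of one mixed similarity graph. When every sample has a label, however noisy, an eigendecomposition indeed minimizes the joint spectral loss. We ask whether this loss can still be minimized efficiently when only a fraction $p$ of the samples is labeled. It cannot unless NP = RP, for any fixed $p$ and mixing weight $\theta$ in $(0,1)$, even if the labels are clean, the labeled set is uniformly random, and the classes are disconnected. We also determine the size of the obstruction. For $p\le\min\{\theta,1/2\}$, the smallest excess loss per feature dimension attainable in polynomial time is, up to absolute constants, $p^{4/3}(1-\theta)^{4/3}\theta^{-1/3}$. Doubling the dimension removes it: a polynomial-time algorithm with $2k$ features matches the best loss achievable with $k$.

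## 1 Introduction

A simple way to use weak labels in contrastive learning is to add a supervised loss, with weight $\theta$, to the unsupervised one. Cui et al. (2023) study this paradigm through the spectral contrastive loss of HaoChen et al. (2021). They treat noisy labels and missing labels together, by factorizing a convex combination of an augmentation graph and a label graph.

With missing labels, their algorithm and their analysis differ. Their Algorithm 1 evaluates the supervised loss on the labeled samples only. Their analysis extends the label graph to all samples by an identity block. The first loss draws its supervised negative pairs from the labeled set, whereas the second draws them from everywhere. This suggests a question: *can the joint loss be minimized efficiently when its supervised part sees only the labeled samples? If not, how close to the minimum can one get?*

We show that the two kinds of weak supervision differ computationally. Wrong labels leave an eigenvalue problem, and missing labels create an NP-hard one. The reason is that a feature can lower the supervised loss by shrinking on the labeled samples, at a cost that depends on the local strength of augmentation. Two clusters with different strengths then prefer to share one feature, with either relative sign. Weak edges between clusters couple these signs, and the couplings can encode Max-Cut.

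Our contributions are as follows.

- We prove that semi-supervised joint training is NP-hard to approximate. The hard augmentation graph is fixed before the labeled set is drawn, and it works for all but an exponentially small fraction of labeled sets.
- We give a matching algorithm. For fixed $\theta$ and small $p$, the optimal excess loss per dimension is $\Theta(p^{4/3})$.
- We show that $2k$ features suffice to match the $k$-dimensional optimum in polynomial time, and that every local minimum is a constant-factor approximation. Neither guarantee depends on $\theta$, $p$ or the labeled set.

## 2 Related Works

**Spectral theory of weakly supervised contrastive learning.** Besides Cui et al. (2023), Sun et al. (2023) and Zhou et al. (2025) add label edges to the augmentation graph. They derive their losses from the combined graph, so their minimizers are eigenvectors by design. We study the plain sum of the two losses.

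**Weighted low-rank approximation.** Our objective is a positive semidefinite weighted low-rank approximation. The general weighted problem is NP-hard (Gillis & Glineur, 2011). Razenshteyn et al. (2016) give further lower bounds, as well as algorithms exponential in the target rank. These reductions design the weights. Here the weights are dictated by a random labeled set, and the target must be an augmentation graph. Woodruff & Yasuda (2024) match the optimum with a larger reweighted matrix, but their output need not be positive semidefinite and so need not define an embedding.

**Optimization over subspaces and factorizations.** General quadratic problems over Grassmannians are NP-hard (Lai et al., 2024), and the noncommutative Grothendieck problem is hard to approximate (Briët et al., 2017). We need hardness for one specific quadratic form, with bounded coefficients and a gap linear in the dimension. For this we use property (T), following its use for expanders (Margulis, 1973) and the passage from group expansion to quantum expanders (Harrow, 2008). General guarantees for overparameterized factorizations, such as that of Ha et al. (2020), depend on a condition number. For our loss that number is of order $p^{-2}$.

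## 3 Preliminaries

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. Let $[A,B]=AB-BA$ and $\{A,B\}=AB+BA$. Projectors are orthogonal, and $P^\perp=I-P$.

### 3.1 Spectral Contrastive Learning

Let $\mathcal X$ be a set of $n$ augmented samples. An augmentation graph has weights $w_{xx'}=\mathbb E_{\bar x}[\mathcal A(x|\bar x)\mathcal A(x'|\bar x)]$, where $\mathcal A(\cdot|\bar x)$ is the augmentation distribution of a natural sample $\bar x$. We assume that the marginal on $\mathcal X$ is uniform. The normalized adjacency matrix $\bar A_0=(nw_{xx'})$ is then doubly stochastic, and $0\preceq\bar A_0\preceq I$.

The spectral loss of $f:\mathcal X\to\mathbb R^k$ is
$$-2\,\mathbb E_{x,x^+}\big[f(x)^\top f(x^+)\big]+\mathbb E_{x,x'}\big[(f(x)^\top f(x'))^2\big].$$
In $\mathcal L_{\rm unsup}$, positive pairs follow $w$, and $x,x'$ are independent and uniform on $\mathcal X$.

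### 3.2 Weak Labels

There are $r\ge2$ classes. A set $L\subseteq\mathcal X$ of size $pn$ is labeled, and $U=\mathcal X\setminus L$. Let $E$ be the coordinate projector onto $L$. A *random labeled set* is a uniformly random subset of size $pn$.

Let $L_c$ be the set of samples with observed, possibly noisy, label $c$. Set $C_{xx'}=1/|L_c|$ if $x,x'\in L_c$, and $C_{xx'}=0$ otherwise. In $\mathcal L_{\rm sup}$, positive pairs follow $C/|L|$, and $x,x'$ are independent and uniform on $L$.

Our proofs use only that $C=ECE$ is symmetric with $\|C\|^2\le r$. They therefore also cover the labeled block of the posterior-based graph of Cui et al.

## 4 Mathematical Formulations

### 4.1 Loss Describing Joint Training

Let $\mathcal L=(1-\theta)\mathcal L_{\rm unsup}+\theta\mathcal L_{\rm sup}$ with $\theta\in(0,1)$, and let $\mathcal L_k^*\le0$ be its minimum over $f:\mathcal X\to\mathbb R^k$. Let $F$ have rows $f(x)^\top/\sqrt n$, and put $X=FF^\top$. Expanding the expectations gives
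$$\mathcal L_{\rm unsup}=\|X\|^2-2\langle\bar A_0,X\rangle,\qquad \mathcal L_{\rm sup}=p^{-2}\|EXE\|^2-2p^{-1}\langle C,X\rangle .$$
Hence $\mathcal L(f)=(1-\theta)\Psi_B(X)$, where
$$\Psi_B(X)=\|X\|^2+\omega\|EXE\|^2-2\langle B,X\rangle,\qquad \omega=\frac{\theta}{(1-\theta)p^2},\qquad B=\bar A_0+\omega pC. \tag{1}$$
For any symmetric $B$, let $\psi_k(B)$ be the minimum of $\Psi_B$ over $X\succeq0$ of rank at most $k$.

If $p=1$, then $E=I$, and the Eckart–Young theorem solves (1) at every noise rate.

### 4.2 Subspace Problem Describing Competing Features

Suppose that $2k$ nearly identical clusters compete for $k$ features. Lemma A.1 shows that, to second order, (1) becomes
$$g^*=\max_P\,g(P),\qquad g(P)=\|P^\perp SP\|^2+\langle H,P\rangle, \tag{2}$$
where $P$ ranges over rank-$k$ projectors on $\mathbb R^{2k}$. The diagonal matrix $S$ records the self-loop weights in the clusters, and $H$ records the edges between clusters.

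For $k=1$, $H=0$ and $S_{11}\ne S_{22}$, the maximizers are the lines spanned by $(1,1)$ and $(1,-1)$. This is the free sign described in the introduction.

## 5 Theoretical Results

We first show that (2) is hard. We then determine the optimization gap of joint training and study the effect of extra dimensions. All proofs are in Appendix A.

### 5.1 Hardness of the Subspace Problem

**Proposition 5.1.** *There is an absolute constant $c_1>0$ for which it is NP-hard, given $S,H,\tau$, to distinguish $g^*\ge\tau$ from $g^*\le\tau-c_1k$. This holds with $S$ diagonal with entries in $\{0,\dots,44\}$, and with $H$ symmetric and entrywise nonnegative, with zero diagonal and row sums at most $1$.*

A gap linear in $k$ is possible because $S$ takes only a bounded number of values. The price is that each free sign becomes a large orthogonal matrix. Property (T) forces these matrices back to signs.

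### 5.2 Optimization Gap under Semi-supervised Setting

Define
$$\Delta=\Delta(\theta,p)=\frac{p^{4/3}(1-\theta)^{4/3}}{\theta^{1/3}}=(1-\theta)\,p^{2/3}\omega^{-1/3}.$$

**Theorem 5.2.** *For every $\zeta\in(0,1)$ there is $c>0$ with the following property. Fix $r\ge2$ and rational $\theta,p\in(0,1)$ with $\theta\ge\zeta p$ and $p\le1-\zeta$. A polynomial-time map sends each 3-SAT formula to an augmentation graph, a dimension $k$ and a threshold $\ell$. The graph has $r$ classes of equal size and no edges between classes. With probability at least $1-2^{-k}$ over a random labeled set, and for every assignment of observed labels,*

- *if the formula is satisfiable, then $\mathcal L^*_k\le\ell-c\Delta k$;*
- *otherwise, $\mathcal L^*_{\lfloor(1+c\Delta)k\rfloor}>\ell$.*

Every pair $(\theta,p)$ is covered by some $\zeta$. Since the loss of an embedding can be evaluated, reaching $\mathcal L_k^*+c\Delta k$ in randomized polynomial time would put NP in BPP, and hence give NP = RP.

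The next theorem shows that a simple baseline is optimal up to the constant. Let $f_U$ vanish on $L$, and let its matrix $X$ on $U$ be the best rank-$k$ approximation of the principal submatrix $(\bar A_0)_{UU}$.

**Theorem 5.3.** *For every augmentation graph, every $k$, all $\theta,p\in(0,1)$, a random labeled set, and arbitrary observed labels,*
$$\mathbb E\big[\mathcal L(f_U)-\mathcal L_k^*\big]\le58\,\Delta k+2\theta r .$$

For fixed $r$, let $\mathrm{gap}(\theta,p)$ be the infimum of all $c$ for which some randomized polynomial-time algorithm returns a $k$-dimensional $f$ with $\mathcal L(f)\le\mathcal L_k^*+ck+o(k)$. It must succeed on every graph with probability at least $2/3$ over the labeled set and its own coins. Theorem 5.2 with $\zeta=1/2$, Theorem 5.3 and Markov's inequality give the following.

**Corollary 5.4.** *Assume NP ≠ RP. There is an absolute constant $c>0$ such that, for all rational $\theta,p\in(0,1)$ with $p\le\min\{\theta,1/2\}$,*
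$$c\,\Delta(\theta,p)\le \mathrm{gap}(\theta,p)\le174\,\Delta(\theta,p).$$

The exponent has a simple interpretation. A feature whose labeled part has norm $x$ gains about $\sqrt p\,x$ in the unsupervised loss and pays $\omega x^4$ for the supervised negatives. The best net gain is of order $p^{2/3}\omega^{-1/3}$. In the worst case, a constant fraction of this gain cannot be found efficiently.

### 5.3 Joint Training with Larger Feature Dimension

**Theorem 5.5.** *For every graph, labeled set, $\theta$, $k$ and $\varepsilon>0$, one can compute $f:\mathcal X\to\mathbb R^{2k}$ with $\mathcal L(f)\le\mathcal L_k^*+\varepsilon$. The algorithm is deterministic and runs in time polynomial in the input size and $\log(1/\varepsilon)$.*

The algorithm gives each loss its own fractional budget of $k$ dimensions and solves a semidefinite program. The two budgets are matrices that need not commute. Adding their odds matrices merges them at no cost in the loss.

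Local optimization has a weaker guarantee, which is also uniform.

**Theorem 5.6.** *Let $f:\mathcal X\to\mathbb R^m$ be a point at which $\mathcal L$ has zero gradient and positive semidefinite Hessian. Then for every $k\le m$,*
$$\mathcal L(f)\le\frac{m}{m+3k+5}\,\mathcal L_k^* .$$

### 5.4 Discussions

The hardness comes from the negative pairs. If the supervised negatives are drawn from all of $\mathcal X$, the loss becomes a factorization of $(1-\theta)\bar A_0+\theta C/p$ and is again an eigenvalue problem. The identity block of Cui et al. also has this effect, so it changes the complexity of the problem being analyzed.

Our results concern the spectral training loss over unrestricted embeddings. They do not say that classification is hard, since the classes in our instances are disconnected. Corollary 5.4 describes the regime $k\gg r$, and its lower constant is very small. We do not determine the order of the gap for $\theta\ll p$ or $p\to1$. The smallest dimension factor that restores tractability lies between $1+c\Delta$ and $2$.

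## 6 Conclusion

Joint spectral contrastive training is an eigenvalue problem under label noise and is NP-hard under missing labels. With few randomly placed labels, the unavoidable excess loss per dimension has order $p^{4/3}$, and twice as many dimensions remove it. It remains open whether the same law holds for InfoNCE-type losses.

## Appendix A: Proofs

### A.1 Proof of Proposition 5.1

Implicit constants in this subsection are absolute. We use two known facts.

**(F1)** There is $\xi>0$ such that the following is NP-hard (Berman & Karpinski, 1999). Given an $N$-vertex graph of maximum degree 3 and a number $u$, distinguish $u^*\le u$ from $u^*\ge u+\xi N$. Here $u^*$ is the least number of uncut edges in a bipartition.

**(F2)** The group $\mathrm{SL}_3(\mathbb Z)$ has property (T) (see Bekka et al., 2008). Thus, in every orthogonal representation, $\|z-\bar z\|^2=O\big(\sum_{t=1}^6\|g_tz-z\|^2\big)$. Here $g_1,\dots,g_6$ are the elementary matrices, and $\bar z$ is the projection of $z$ onto the invariant vectors.

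Take an instance of (F1), with adjacency matrix $A_{\rm cut}$. By taking disjoint copies we may assume that $N$ is large.

**Step 1: seven matrices that force signs.** Choose a prime $q$ such that $d=q^2+q+1$ satisfies $8\ln N\le d=O(\log N)$. Put $D=Nd$. The group acts 2-transitively on the $d$ points of the projective plane over $\mathbb F_q$. For $t\le6$, let $T_t$ be $I_N$ tensored with the permutation matrix of $g_t$.

Greedily choose $z_1,\dots,z_N\in\{0,1\}^d$ at pairwise Hamming distance at least $d/4$. This succeeds in polynomial time, because a ball of radius $d/4$ contains at most $2^de^{-d/8}$ words. Let $T_7=\bigoplus_i\mathrm{diag}(z_i)$.

We claim that for every orthogonal $O\in\mathbb R^{D\times D}$ there is $\sigma\in\{\pm1\}^N$ such that $\Sigma=\mathrm{diag}(\sigma)\otimes I_d$ satisfies
$$\|O-\Sigma\|=O(\rho),\qquad \rho^2:=N+\sum_{t=1}^7\|[T_t,O]\|^2. \tag{3}$$

Let $\bar O$ be the average of the conjugates of $O$ under the finite image of the group. Then $\|\bar O\|_{\rm op}\le1$, and $\|O-\bar O\|=O(\rho)$ by (F2). By 2-transitivity, $\bar O=Y\otimes(I-J/d)+Y'\otimes J/d$, where $J$ is the all-ones matrix and $Y,Y'$ are contractions. Hence $\|\bar O-Y\otimes I\|\le2\sqrt N$, and so $\|O-Y\otimes I\|=O(\rho)$. It follows that
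$$\frac d4\sum_{i\ne j}Y_{ij}^2\le\|[T_7,Y\otimes I]\|^2=O(\rho^2).$$
Thus $O$ is within $O(\rho)$ of $\mathrm{diag}(Y_{11},\dots,Y_{NN})\otimes I$. The sign matrix of a diagonal matrix is a nearest orthogonal matrix to it. Taking $\sigma_i=\mathrm{sign}(Y_{ii})$ proves (3).

**Step 2: an anticommutation problem.** Let $k=22D$. Define a symmetric nonnegative $k\times k$ matrix $K$ with $D\times D$ blocks, indexed by $0$ and by $t1,t2,t3$ for $t\le7$. For a small rational $\beta\in(0,1]$, its nonzero blocks are, up to transposition,
$$K_{0,0}=\beta A_{\rm cut}\otimes I_d,\qquad K_{0,t1}=K_{t1,t2}=K_{t2,t3}=I,\qquad K_{t3,0}=T_t .$$
Its diagonal is zero and its row sums are at most 17. Let $\mathrm{val}=\min\|\{K,O\}\|^2$, over block-diagonal orthogonal matrices $O=\bigoplus_iO_i$.

Let $\Sigma$ encode an optimal cut. Taking $O_0=O_{t2}=\Sigma$ and $O_{t1}=O_{t3}=-\Sigma$ makes all off-diagonal blocks of $\{K,O\}$ vanish. This gives $\mathrm{val}\le8\beta^2du^*$.

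Conversely, take any $O$, and let $\Lambda$ be the total squared norm of the off-diagonal blocks of $\{K,O\}$. The identity
$$[T_t,O_0]=(T_tO_0+O_{t3}T_t)-(O_{t3}+O_{t2})T_t+(O_{t2}+O_{t1})T_t-(O_{t1}+O_0)T_t$$
gives $\sum_t\|[T_t,O_0]\|^2\le4\Lambda$. Using (3) to replace $O_0$ by a sign matrix in the $(0,0)$ block, we get
$$\|\{K,O\}\|^2\ge\Lambda+8\beta^2du^*-O\big(\beta^2\sqrt D(\sqrt\Lambda+\sqrt N)\big)\ge8\beta^2du^*-O\big(\beta^4D+\beta^2D/\sqrt d\big).$$
The two cases of (F1) differ by $8\beta^2\xi D$ in the main term. Fix $\beta$ small. Then $\mathrm{val}$ has an NP-hard gap of size $\Omega(k)$.

**Step 3: from orthogonal matrices to projectors.** Put
$$S_+=\bigoplus_{i=1}^{22}iI_D,\qquad S_0=S_+\oplus(-S_+),\qquad G=K\oplus(-K).$$
For a rank-$k$ projector $P$ and $R=2P-I$, define $\Phi(R)=\|\{S_0,R\}-\epsilon G\|^2$, where $\epsilon\in(0,1]$. Set $S=S_0+22I$ and $H=\frac\epsilon2\{S_0,G\}$. These have the required form for small $\epsilon$. Since $\|\{S_0,R\}\|^2=4\|S_0\|^2-8\|P^\perp SP\|^2$ and $\mathrm{tr}\,H=0$,
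$$\Phi(R)=4\|S_0\|^2+\epsilon^2\|G\|^2-8g(P).$$
It therefore suffices to prove
$$\min_R\Phi(R)=\tfrac12\epsilon^2\,\mathrm{val}+O(\epsilon^3k) \tag{4}$$
and then fix a small rational $\epsilon$.

For block-diagonal orthogonal $O$, let $R_O=\begin{pmatrix}0&O\\O^\top&0\end{pmatrix}$. Then $\{S_0,R_O\}=0$ and $\|[G,R_O]\|^2=2\|\{K,O\}\|^2$.

*Lower bound.* A minimizer $R$ has $\Phi(R)\le\Phi(R_O)=\epsilon^2\|G\|^2$, so $\|\{S_0,R\}\|=O(\epsilon\sqrt k)$. The map $R\mapsto\{S_0,R\}$ multiplies each entry outside the block pattern of $R_O$ by a nonzero integer. Hence $R$ is within $O(\epsilon\sqrt k)$ of its restriction $R'$ to that pattern. Taking polar factors blockwise yields a nearest orthogonal matrix to $R'$ of the form $R_O$. Thus $\|R-R_O\|=O(\epsilon\sqrt k)$.

Because $R^2=I$, the matrix $\{S_0,R\}$ commutes with $R$. Therefore $\epsilon\|[G,R]\|\le2\sqrt{\Phi(R)}$, and
$$\Phi(R)\ge\tfrac14\epsilon^2\|[G,R_O]\|^2-O(\epsilon^3k)\ge\tfrac12\epsilon^2\,\mathrm{val}-O(\epsilon^3k).$$

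*Upper bound.* Take an optimal $O$, and let $G_c=\frac12(G+R_OGR_O)$. This matrix commutes with $R_O$ and is block diagonal for the splitting $\mathbb R^k\oplus\mathbb R^k$. As $S_+\succeq I$, the Lyapunov equation $\{S_0,Y\}=G_c$ has a unique solution that is block diagonal for this splitting. It is symmetric, with $\|Y\|_{\rm op}\le\|G_c\|_{\rm op}/2$. The matrix $-R_OYR_O$ is another such solution, so $Y$ anticommutes with $R_O$.

Consequently $R=(R_O+\epsilon Y)(I+\epsilon^2Y^2)^{-1/2}$ is a symmetric involution. Its trace is zero by continuity in $\epsilon$. It equals $R_O+\epsilon Y$ up to $O(\epsilon^2)$ in operator norm. Hence
$$\Phi(R)=\epsilon^2\|G_c-G\|^2+O(\epsilon^3k)=\tfrac14\epsilon^2\|[G,R_O]\|^2+O(\epsilon^3k).$$
This proves (4). ∎

### A.2 Proof of Theorem 5.2

Implicit constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ now depend only on $\zeta$. The notation $o(\cdot)$ refers to $k\to\infty$ with $\theta,p,r$ fixed.

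**Scalar parameters.** Let $(e_1,e_2)$ be the positive unit vector satisfying
$$\frac{e_1(1+s)}{e_2}=\sqrt{\frac p{1-p}},\qquad s:=\omega e_1^2 .$$
It exists uniquely, because the left side increases from $0$ to $\infty$ with $e_1$. Define
$$\Gamma=se_1^2,\qquad \lambda=1-p+\frac p{1+s},\qquad \kappa=\lambda+(1-p)s,\qquad \kappa'=\frac{2\lambda se_2^2}{1+\Gamma}.$$
Define $\phi$ by $(\sqrt p,\sqrt{1-p})=\cos\phi\,(e_1,e_2)+\sin\phi\,(e_2,-e_1)$. Then $\cos\phi=\lambda e_2/\sqrt{1-p}$ and $\sin\phi=\sqrt{1-p}\,se_1$. Finally, let
$$a=\tan^2\phi\,\Big(\frac1\kappa-\frac1{\kappa+\kappa'}\Big),\qquad a'=\frac{\tan^2\phi}{\kappa+\kappa'} .$$

We have $e_2^2\ge1-p\ge\zeta$ and $s(1+s)^2\asymp\omega p\ge\zeta$. Hence $s=\Omega(1)$, $s\asymp(\omega p)^{1/3}$ and $e_1\asymp\sqrt p/s$. It follows that
$$\lambda,\cos\phi\asymp1,\quad \kappa,\kappa'\asymp s,\quad \tan\phi\asymp se_1,\quad a,a'\asymp\Gamma\asymp\frac{\Delta}{1-\theta},\quad\Gamma=O(1). \tag{5}$$

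**An idealized instance.** Take $S,H$ from Proposition 5.1. Suppose that $\mathcal X$ contains $2k$ disjoint *cells*, each meeting both $L$ and $U$. Let the columns of $V_L,V_U\in\mathbb R^{n\times2k}$ be the unit-normalized indicators of the labeled and unlabeled parts of the cells. Put
$$V=\sqrt p\,V_L+\sqrt{1-p}\,V_U,\qquad W=e_1V_L+e_2V_U,\qquad W'=e_2V_L-e_1V_U .$$
Let $\hat S$ be the diagonal $n\times n$ matrix equal to $S_{ii}$ on cell $i$ and to zero outside the cells. Define
$$A_1=\hat S-\frac{VSV^\top}{\cos^2\phi},\qquad M=\frac{aH-a'S^2}{\cos^2\phi},\qquad A_\eta=VV^\top+\eta A_1+\eta^2VMV^\top .$$
Note that $\|A_1\|_{\rm op}=O(1)$, $\|M\|_{\rm op}=O(\Gamma)$ and $A_1W=-\tan\phi\,W'S$.

**Lemma A.1.** *There is $\eta_0(\zeta)>0$ such that, for $0<\eta\le\eta_0$,*
$$\psi_k(A_\eta)=-\lambda^2(1+\Gamma)k-2\lambda a\eta^2g^*+O(\eta^3\Gamma k).$$

*Proof.* Let $\mathcal N=\lambda(I+sE)-VV^\top$. The choice of parameters gives $\mathcal NW=0$ and $\mathcal NW'=\kappa W'$. On the orthogonal complement of the columns of $W$ and $W'$, it equals $\lambda(I+sE)$.

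Completing squares, $\mathcal R(F):=\Psi_{A_\eta}(FF^\top)+\lambda^2(1+\Gamma)k$ equals
$$\|F^\top F-\lambda I\|^2+\omega\|F^\top EF-\lambda e_1^2I\|^2+2\,\mathrm{tr}\,F^\top\mathcal NF-2\eta\,\mathrm{tr}\,F^\top A_1F-2\eta^2\,\mathrm{tr}\,F^\top VMV^\top F. \tag{6}$$

By the polar decomposition of $W^\top F$, every $F\in\mathbb R^{n\times k}$ can be written as
$$F=\sqrt\lambda\,\big(WQ(I+Y)+W'Z+Z'\big).$$
Here $Q^\top Q=I_k$, $Y$ is symmetric with $I+Y\succeq0$, and $W^\top Z'=W'^\top Z'=0$. Put $P=QQ^\top$, $Z_s=\frac12(Q^\top Z+Z^\top Q)$ and
$$\rho^2=\|Y\|^2+s\|Z\|^2+\|Z'\|^2+s\|EZ'\|^2 .$$

The matrices inside the first two norms of (6) are $\ell_1+r_1$ and $\ell_2+r_2$, where
$$\ell_1=2\lambda Y,\qquad r_1=\lambda\big(Y^2+Z^\top Z+Z'^\top Z'\big),$$
$$\ell_2=2\lambda e_1(e_1Y+e_2Z_s),\qquad r_2=\lambda\big((e_1QY+e_2Z)^\top(e_1QY+e_2Z)+Z'^\top EZ'\big).$$
By (5), $\|r_1\|_*=O(\rho^2)$ and $\|r_2\|_*=O(\rho^2/s)$. The three traces in (6) are
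$$\begin{aligned}
\mathrm{tr}\,F^\top\mathcal NF&=\lambda\kappa\|Z\|^2+\lambda^2\big(\|Z'\|^2+s\|EZ'\|^2\big),\\
\mathrm{tr}\,F^\top A_1F&=-2\lambda\tan\phi\,\langle Z,SQ\rangle+O(\rho^2),\\
\mathrm{tr}\,F^\top VMV^\top F&=\lambda\langle aH-a'S^2,P\rangle+O\big(\Gamma\rho\sqrt k+\Gamma\rho^2\big).
\end{aligned} \tag{7}$$

*The quadratic model.* For fixed $Q$, consider, over all symmetric $Y$ and all $Z$,
$$q(Y,Z)=\|\ell_1\|^2+\omega\|\ell_2\|^2+2\lambda\kappa\|Z\|^2+4\lambda\eta\tan\phi\,\langle Z,SQ\rangle-2\lambda\eta^2\langle aH-a'S^2,P\rangle .$$
The best $Y$ is $-se_1e_2Z_s/(1+\Gamma)$, for which the first two terms sum to $2\lambda\kappa'\|Z_s\|^2$. The best $Z$ is then
$$Z^*=-\eta\tan\phi\,\Big(\frac{P^\perp SQ}\kappa+\frac{PSQ}{\kappa+\kappa'}\Big).$$
Using $\|PSP\|^2=\langle S^2,P\rangle-\|P^\perp SP\|^2$, we obtain
$$\min q=-2\lambda a\eta^2g(P). \tag{8}$$
Mark values at this minimizer by a star. By (5), in operator norm,
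$$Z^*=O(\eta e_1),\qquad Y^*,\ell_1^*=O(\eta\Gamma),\qquad \ell_2^*=O(\eta e_1^2).$$

*Upper bound.* Choose $P$ optimal for $g$, and take $(Y,Z,Z')=(Y^*,Z^*,0)$. Then $\rho^2=O(\eta^2\Gamma k)$, $\|r_1\|_{\rm op}=O(\eta^2\Gamma)$ and $\|r_2\|_{\rm op}=O(\eta^2e_1^2)$. Since $\omega e_1^4=\Gamma$, equations (6)–(8) give
$$\mathcal R(F)=-2\lambda a\eta^2g^*+O(\eta^3\Gamma k).$$

*Lower bound.* Let $F$ minimize $\mathcal R$. Mirsky's inequality for singular values, together with $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$, gives
$$\|Y\|\le\|F^\top F/\lambda-I\|+\|Z\|+\|Z'\| .$$
The first three terms of (6) therefore sum to $\Omega(\rho^2)$. Also, $\tan\phi\,|\langle Z,SQ\rangle|=O(\rho\sqrt{\Gamma k})$. Comparing with the upper bound gives
$$\rho^2=O\big(\eta^2\Gamma k+\eta\rho\sqrt{\Gamma k}+\eta\rho^2\big).$$
For small $\eta_0$, this yields $\rho^2=O(\eta^2\Gamma k)$.

Now substitute $\|\ell_j+r_j\|^2\ge2\langle\ell_j^*,\ell_j+r_j\rangle-\|\ell_j^*\|^2$ into (6). Discarding the $r_j$ costs at most
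$$2\|\ell_1^*\|_{\rm op}\|r_1\|_*+2\omega\|\ell_2^*\|_{\rm op}\|r_2\|_*=O(\eta\rho^2).$$
Together with (7), this shows $\mathcal R(F)\ge\tilde q(Y,Z)-O(\eta^3\Gamma k)$. Here $\tilde q$ is $q$ with its first two terms replaced by their tangent planes at $(Y^*,Z^*)$. The function $\tilde q$ is convex, and at that point it has the same value as $q$ and zero gradient. Thus $\tilde q\ge\min q\ge-2\lambda a\eta^2g^*$. ∎

By (5) and Proposition 5.1, we can fix a small rational $\eta=\eta(\zeta)$ so that $\psi_k(A_\eta)$ has an NP-hard gap of size $\Omega(\Gamma k)$. It remains to realize $A_\eta$ by a graph that does not depend on $L$.

**The augmentation graph.** Let $b$ be $k^2$ times the denominator of $p$. Take $r$ classes of size $2kb$, and split the first into $2k$ cells of size $b$. Let the columns of $V_0$ be the unit-normalized cell indicators.

Let $B_0$ be $I-\eta S/\cos^2\phi+\eta^2M$, with entries rounded down to multiples of $k^{-2}$. For small $\eta$ and large $k$, it is symmetric, entrywise nonnegative and diagonally dominant. Moreover,
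$$A^\circ=V_0B_0V_0^\top+\eta\hat S$$
has rational entries and row sums below 2. Let $z=\mathbf 1-\frac12A^\circ\mathbf 1$, let $z_c$ be its restriction to class $c$, and set
$$\bar A_0=\tfrac12A^\circ+\sum_{c=1}^r\frac{z_cz_c^\top}{\mathbf 1^\top z_c}.$$

This matrix is doubly stochastic and has no edges between classes. By diagonal dominance, $B_0$ is a nonnegative combination of the matrices $(\delta_i+\delta_j)(\delta_i+\delta_j)^\top$, where the $\delta_i$ are the standard basis vectors and $i=j$ is allowed. Hence $\bar A_0/n$ is a convex combination of matrices $vv^\top$, with each $v$ a probability vector supported in one class. Taking these $v$ as the augmentation distributions of the natural samples shows that $\bar A_0$ is an augmentation graph.

**The random labeled set.** We use Hoeffding's inequality for sampling without replacement. Every cell has a labeled fraction within $k^{-1/4}$ of $p$, except with probability $4k\exp(-2k^{3/2})\le2^{-k}$. On this event, $\|V_0-V\|_{\rm op}=o(1)$, since the cells are disjoint. Therefore, for every assignment of labels,
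$$\bar A_0+\omega pC=\tfrac12A_\eta+D_1+D_2,\qquad \|D_1\|_{\rm op}=o(1),\qquad\|D_2\|\le(1+\omega p)\sqrt r .$$

Let $m\le2k$, and let $B$ be either $\bar A_0+\omega pC$ or $\frac12A_\eta$. A minimizer $X$ for $\psi_m(B)$ has $\|X\|^2\le2\langle B,X\rangle$. Hence $\|X\|=O(\sqrt k)$ and $\mathrm{tr}\,X=O(k)$. So $\langle D_1+D_2,X\rangle=o(k)$, and by scaling,
$$\mathcal L_m^*=\tfrac{1-\theta}4\,\psi_m(A_\eta)+o(k).$$
For $m=k$, the two cases are thus separated by $\Omega((1-\theta)\Gamma k)=\Omega(\Delta k)$. Lemma A.1 gives a threshold $\ell$ in the middle of this gap, computable without knowing $L$.

**Extra dimensions.** Let $j\le k$, and remove the $j$ smallest of the top $k+j$ eigenvalues from a minimizer $X$ for $\psi_{k+j}(A_\eta)$. The result lies between $0$ and $X$ in the semidefinite order, so neither quadratic term of $\Psi$ increases. The linear term increases by $O(j\,\mathrm{tr}X/k)=O(j)$. Thus $\mathcal L^*_{k+j}\ge\mathcal L_k^*-O(j)-o(k)$. Choosing $c$ small completes the proof. ∎

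### A.3 Proof of Theorem 5.3

Write $A=\bar A_0$ and $\Psi^0(X)=\|X\|^2-2\langle A,X\rangle$. Let $\psi\ge-k$ be the minimum of $\Psi^0$ over $X\succeq0$ of rank at most $k$. Let $\psi_U\le0$ be the minimum when $X$ is also supported on $U\times U$. Then $\mathcal L(f_U)=(1-\theta)\psi_U$. Put $d=\psi_U-\psi\ge0$.

We first show that
$$\mathbb E\,d\le2pk. \tag{9}$$
Restrict the best rank-$k$ approximation $X^0$ of $A$ to $U\times U$. This deletes some of the entrywise summands $(X^0_{xx'})^2-2A_{xx'}X^0_{xx'}$ of $\psi$. Every off-diagonal summand survives with the same probability $\pi\ge1-2p$. The diagonal summands survive with probability at least $\pi$, and they are nonpositive because $0\preceq X^0\preceq A$. Hence $\mathbb E\,\psi_U\le\pi\psi$, which gives (9).

Now take any $F\in\mathbb R^{n\times k}$, with row blocks $F_L,F_U$. Put $X=FF^\top$ and $x^2=\|F_L^\top F_L\|=\|EXE\|$, with $x\ge0$. Since $\|C\|^2\le r$,
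$$\Psi_B(X)\ge\Psi^0(X)+\tfrac\omega2x^4-2\omega p^2r. \tag{10}$$
Note that $(1-\theta)\,2\omega p^2r=2\theta r$. If $\omega p<1$, then $p\le p^{2/3}\omega^{-1/3}$, and the theorem follows from (9), (10) and $\Psi^0(X)\ge\psi_U-d$.

Assume $\omega p\ge1$. We claim that
$$\Psi^0(X)+\tfrac\omega2x^4\ge\psi_U-\frac{49k}\omega-\frac34(20d)^{2/3}\Big(\frac k\omega\Big)^{1/3}. \tag{11}$$
This is immediate if $x=0$ or $\Psi^0(X)>0$. Otherwise $\|X\|\le2\sqrt k$.

Replace $F_L$ by $\tau F_L$. The value of $\Psi^0$ becomes
$$\varphi(\tau)=\varphi(0)-b_1\tau+b_2\tau^2+x^4\tau^4,$$
where $b_1=4\langle F_L,A_{LU}F_U\rangle$ and
$$b_2=2\|F_UF_L^\top\|^2-2\,\mathrm{tr}\,F_L^\top A_{LL}F_L\in\big[-2\sqrt k\,x^2,\ 4\sqrt k\,x^2\big].$$
Let $u=\varphi(0)-\psi_U\ge0$. Then $u+d=\varphi(0)-\psi\le5k$. Since $\varphi(\tau)\ge\psi$ for all $\tau$,
$$b_1\tau\le u+d+4\sqrt k\,x^2\tau^2+x^4\tau^4 .$$
Choose $\tau>0$ with $x^2\tau^2=(u+d)/(5\sqrt k)$, or let $\tau\downarrow0$ if $u+d=0$. This gives
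$$b_1\le2\sqrt{5(u+d)}\,k^{1/4}x\le u+5\sqrt k\,x^2+2\sqrt{5d}\,k^{1/4}x .$$
Therefore
$$\varphi(1)+\tfrac\omega2x^4-\psi_U\ge\big(\tfrac\omega4x^4-7\sqrt k\,x^2\big)+\big(\tfrac\omega4x^4-2\sqrt{5d}\,k^{1/4}x\big).$$
Minimizing the two brackets separately proves (11).

Finally, combine (10) and (11), and take expectations using (9) and Jensen's inequality. Since $1/\omega\le p^{2/3}\omega^{-1/3}$ and $49+\frac34\,40^{2/3}<58$, multiplying by $1-\theta$ finishes the proof. ∎

### A.4 Proof of Theorem 5.5

We may assume $k\le n$. Write $(E_1,\omega_1)=(I,1)$ and $(E_2,\omega_2)=(E,\omega)$. For $Z\succeq0$, define
$$h(Z)=\inf\big\{\mathrm{tr}(Z\Theta^{-1}Z):\ 0\prec\Theta\prec I,\ \mathrm{tr}\,\Theta\le k\big\}.$$
This is the squared spectral $k$-support norm (Argyriou et al., 2012; McDonald et al., 2016). It depends only on the spectrum of $Z$. It satisfies $h(Z)\ge\|Z\|^2$. Equality holds if $Z$ has rank at most $k$, as one sees by letting $\Theta$ approach the projector onto the range of $Z$.

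Consequently
$$\min_{X\succeq0}\ \sum_{j=1}^2\omega_jh(E_jXE_j)-2\langle B,X\rangle\ \le\ \psi_k(B). \tag{12}$$
By Schur complements, (12) is a strictly feasible semidefinite program, and its solutions satisfy $\|X\|\le2\|B\|$. It can therefore be solved to any accuracy in polynomial time.

For a nearly optimal $X$, put $F=X^{1/2}$ and $Z_j=F^\top E_jF$. The matrix $Z_j$ has the same spectrum as $E_jXE_j$. We can thus find $\Theta_1,\Theta_2$, admissible in the definition of $h$, with
$$\sum_j\omega_j\,\mathrm{tr}(Z_j\Theta_j^{-1}Z_j)-2\langle B,X\rangle\le\psi_k(B)+\varepsilon/2. \tag{13}$$

**Merging the budgets.** Let $\Omega_j=(\Theta_j^{-1}-I)^{-1}$ and $\Omega=\Omega_1+\Omega_2$. After rotating the columns of $F$, and the $Z_j$ and $\Theta_j$ with them, we may assume $\Omega=\mathrm{diag}(o_1,\dots,o_n)$. Put $\pi_i=o_i/(1+o_i)$. Since $\Omega\succeq\Omega_j$,
$$\sum_i\pi_i=\sum_j\mathrm{tr}\big[(I+\Omega)^{-1}\Omega_j\big]\le\sum_j\mathrm{tr}\big[(I+\Omega_j)^{-1}\Omega_j\big]=\sum_j\mathrm{tr}\,\Theta_j\le2k,$$
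and
$$\|Z_j\|^2+\sum_i\frac{(Z_j)_{ii}^2}{o_i}\le\mathrm{tr}\big[Z_j(I+\Omega^{-1})Z_j\big]\le\mathrm{tr}(Z_j\Theta_j^{-1}Z_j). \tag{14}$$

**Rounding.** Let $F_i$ be the columns of $F$. For $\xi\in[0,1]^n$, define the multilinear function
$$J(\xi)=\sum_j\omega_j\Big[\sum_{i\ne i'}(Z_j)_{ii'}^2\frac{\xi_i\xi_{i'}}{\pi_i\pi_{i'}}+\sum_i(Z_j)_{ii}^2\frac{\xi_i}{\pi_i^2}\Big]-2\sum_i\frac{\xi_i}{\pi_i}F_i^\top BF_i .$$
For $\xi\in\{0,1\}^n$, it equals $\Psi_B\big(\sum_i\xi_iF_iF_i^\top/\pi_i\big)$. By (13) and (14), $J(\pi)\le\psi_k(B)+\varepsilon/2$.

We apply pipage rounding (Ageev & Sviridenko, 2004). The quadratic coefficients of $J$ are nonnegative, so $J$ is concave when mass is moved from one coordinate to another. While two coordinates are fractional, move mass between them until one becomes integral, choosing an endpoint at which $J$ has not increased. Round a last fractional coordinate using linearity.

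The resulting vector has at most $2k$ ones. The corresponding columns $F_i/\sqrt{\pi_i}$ define the required embedding.

Polynomially many bits of precision suffice. Indeed, replacing $\Theta_j$ by $(1-2\varepsilon')\Theta_j+\varepsilon'(k/n)I$ keeps its eigenvalues at distance at least $\varepsilon'/n$ from $0$ and $1$, and multiplies the traces in (13) by at most $(1-2\varepsilon')^{-1}$. ∎

### A.5 Proof of Theorem 5.6

We average the second-order condition over directions, as Mei et al. (2017) do for Max-Cut relaxations. Keep the notation $E_j,\omega_j$. Put $X_j=E_jXE_j$ and $G=B-\sum_j\omega_jX_j$. Stationarity under rescaling of $F$ gives
$$\Psi_B(X)=-\sum_j\omega_j\|X_j\|^2 .$$

For $v\in\mathbb R^n$ and a unit vector $q\in\mathbb R^m$, the second-order condition along $F+\tau vq^\top$ reads
$$v^\top Gv\le\sum_j\omega_j\big(\|E_jv\|^2\|E_jFq\|^2+\langle E_jv,Fq\rangle^2\big).$$
Averaging over an orthonormal basis of vectors $q$ gives
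$$B\preceq\sum_j\omega_jE_jY_jE_j,\qquad Y_j=\alpha X_j+\frac{\mathrm{tr}X_j}mI,\qquad\alpha=1+\frac1m .$$
Let $X^*$ attain $\psi_k(B)$, and put $X_j^*=E_jX^*E_j$. With $\lambda_i(\cdot)$ denoting the $i$-th largest eigenvalue, the Eckart–Young theorem gives
$$\psi_k(B)\ge\sum_j\omega_j\big(\|X_j^*\|^2-2\langle Y_j,X_j^*\rangle\big)\ge-\sum_j\omega_j\sum_{i\le k}\lambda_i(Y_j)^2 .$$

The top $k$ eigenvalues of $Y_j$ are obtained from the top $m$ eigenvalues of $X_j$ by the matrix $T=\alpha[I_k\ \ 0]+\mathbf 1_k\mathbf 1_m^\top/m$. We have $TT^\top=\alpha^2I+(2\alpha+1)\mathbf 1_k\mathbf 1_k^\top/m$, so
$$\|T\|_{\rm op}^2=\alpha^2+\frac{(2\alpha+1)k}m\le1+\frac{3k+5}m .$$
Hence $\psi_k(B)\ge\big(1+\frac{3k+5}m\big)\Psi_B(X)$, which is the claim. ∎
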